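# Generalized Neural Collapse with a Frozen Classifier or Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized neural collapse describes the last layer of a network with many classes when the features and the classifier are optimized together. This paper asks how much margin survives when one side is frozen at random and only the other is trained. The answer depends strongly on the side. For $K$ classes in dimension $d$, let $s=K^{-1/(d-1)}$. In high dimensions and for small $s$, using the same random vectors on both sides gives a margin of order $s^4$. We show that training the features gives order $s^3$, while training the classifier gives order $s^2$, the order of an optimal Softmax Code. For exponentially many classes, we determine the limiting one-vs-rest distance of a random classifier. We also prove that a unit-norm classifier trained on random features attains exactly the Chabauty–Shannon–Wyner value in relative margin, and at least $\sqrt3/2$ of it in absolute margin, without discarding any class.

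## 1 Introduction

Neural collapse (Papyan et al., 2020) is the convergence of last-layer features and classifier weights to a common regular simplex. A simplex does not fit when the number of classes $K$ exceeds $d+1$. For this regime, Jiang et al. (2023) proposed *generalized neural collapse*, which has three parts:

- **Variability collapse:** each class is represented by a single feature vector.
- **Softmax Code:** the weights maximize the smallest distance from one weight to the convex hull of the others.
- **Self-duality:** each weight equals the feature of its class.

Self-duality suggests that the two sides of the last layer are interchangeable. In practice one of them is often frozen. A classifier may be fixed in advance (Hoffer et al., 2018), or one encoder of a retrieval model may be locked (Zhai et al., 2022). This leads to our question:

*If one side is frozen in a random position, can training the other recover the margin of a Softmax Code, and does it matter which side is frozen?*

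**Contributions.** We work with the spherical constraints and the vanishing temperature of Jiang et al. (2023). Let $s=K^{-1/(d-1)}$, which is roughly the typical spacing of $K$ random unit vectors. The limits below are for $K$ exponential in $d$.

- **Frozen classifier.** The one-vs-rest distance of a random classifier is asymptotically $s^3-\sqrt{1-s^2}\,(1-\sqrt{1-s^4})$. As $s\to0$, this is a vanishing fraction of the margin of a Softmax Code.
- **Frozen features.** The best relative margin is asymptotically $1-\sqrt{1-s^2}$, and the best absolute margin is within a universal factor of that of a Softmax Code. It suffices to break self-duality for a vanishing fraction of the classes.
- **A deterministic criterion.** Both lower bounds hold for any configuration whose small subsets span enough volume.

**Related work.** Jiang et al. (2023) bound the margin of Softmax Codes, and Alcala et al. (2026) characterize these codes for $d+2\le K\le 2d$. Bangachev et al. (2025) show that the sigmoid contrastive loss can be driven to zero with a locked encoder, but their cardinality bounds optimize over both sides.

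The margin of a *self-dual* random configuration is determined by its smallest angle, whose asymptotics are known (Cai et al., 2013). Stochastic separation theorems for Fisher's discriminant (Grechuk et al., 2021) also concern the self-dual choice. Work on convex position of random points (Bárány and Füredi, 1988) allows arbitrary separating directions, but asks only whether the margin is positive.

The value $1-\sqrt{1-s^2}$ is the classical bound of Chabauty (1953), Shannon (1959) and Wyner (1965). The improvements of Jenssen et al. (2018) and Campos et al. (2023) multiply $K$ by polynomial factors in $d$, so they have the same limit. These constructions select their points, whereas we must keep every random feature. To our knowledge, neither one-sided margin has been determined before.

## 2 Freezing One Side of the Last Layer

### 2.1 Basic Concepts

Let $\mathcal{OB}(d,K)$ be the set of $d\times K$ matrices with unit columns. We take one feature $h_k$ and one weight $w_k$ per class. This describes collapsed classes, as well as retrieval and instance discrimination. The *margin* and the *relative margin* are

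$$
\rho(W,H)=\min_{j\ne k}\,\langle w_k-w_j,h_k\rangle,\qquad
\gamma(W,H)=\min_{j\ne k}\frac{\langle w_k-w_j,h_k\rangle}{\langle w_k,h_k\rangle},
$$

with $\gamma=-\infty$ unless every $\langle w_k,h_k\rangle$ is positive. Thus $\gamma\ge1-t$ means that every wrong logit is at most $t$ times the correct one. The two margins agree when $W=H$.

The quantity $-\rho$ is the HardMax loss of Jiang et al. (2023). The mean cross-entropy at temperature $\tau$ lies between $K^{-1}\log(1+e^{-\rho/\tau})$ and $Ke^{-\rho/\tau}$. So whenever a positive margin is feasible, minimizing cross-entropy maximizes $\rho$ as $\tau\to0$, with or without a frozen side.

### 2.2 Three Training Protocols

For $X=[x_1\ \cdots\ x_K]\in\mathcal{OB}(d,K)$, define the *tied*, *frozen-classifier* and *frozen-feature* margins

$$
\rho_{\rm tied}=\rho(X,X),\qquad
\rho_{\rm FC}=\max_{H\in\mathcal{OB}(d,K)}\rho(X,H),\qquad
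\rho_{\rm FF}=\max_{W\in\mathcal{OB}(d,K)}\rho(W,X).
$$

Define $\gamma_{\rm FC}$ and $\gamma_{\rm FF}$ as the corresponding suprema of $\gamma$. Jiang et al. (2023) show that $\rho_{\rm FC}$ is the one-vs-rest distance

$$
\min_k\operatorname{dist}\big(x_k,\operatorname{conv}\{x_j\}_{j\ne k}\big).
$$

Our benchmark is the margin $\rho^\star=\max_{W,H}\rho(W,H)$ of a Softmax Code. Classical arguments give its order.

**Lemma 2.1.** *For $K\ge d+2$,*

$$
1-\sqrt{1-s^2}\ \le\ \rho^\star\ \le\ \min\{1,\ 2(K^{1/d}-1)^{-2}\}.
$$

## 3 Theoretical Analysis of the Frozen Margins

We first give deterministic lower bounds, and then apply them to random configurations. The proofs are in Appendix B.

### 3.1 Preparation: Spread Configurations

For $S\subseteq[K]$, let $\operatorname{vol}(S)=\det(X_S^\top X_S)^{1/2}$ be the volume spanned by $\{x_k\}_{k\in S}$.

**Definition 3.1.** Let $0<u<1$ and let $M\ge1$ be an integer. We call $X$ *$(u,M)$-spread* if

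$$
\operatorname{vol}(S)>u^{|S|}\ \text{ for }1\le|S|\le M,\qquad
\operatorname{vol}(S)>u^{|S|-1}\ \text{ for }M<|S|\le2M .
$$

This allows pairs at distance about $u^2$, so a spread configuration can be a poor spherical code. We use the functions

$$
c(u)=\cos(\arcsin u-\arcsin u^2)=u^3+\sqrt{(1-u^2)(1-u^4)},
$$

$$
f_{\rm tied}(u)=1-\sqrt{1-u^4},\qquad f_{\rm FC}(u)=c(u)-\sqrt{1-u^2},\qquad f_{\rm FF}(u)=1-\sqrt{1-u^2}.
$$

**Theorem 3.2 (Frozen classifier).** *If $X$ is $(u,M)$-spread, there are unit vectors $h_k$ such that*

$$
\langle x_k,h_k\rangle\ge c(u),\qquad \langle x_j,h_k\rangle\le\sqrt{1-u^2}\quad\text{for all }j\ne k .
$$

**Theorem 3.3 (Frozen features).** *If $X$ is $(u,M)$-spread, there are unit vectors $w_k$ such that*

$$
\langle w_k,x_k\rangle\ge\tfrac12\sqrt{3+u^2},\qquad
\langle w_j,x_k\rangle\le\sqrt{1-u^2}\,\langle w_k,x_k\rangle\quad\text{for all }j\ne k .
$$

*Moreover, $w_k=x_k$ unless $k$ lies in a set $S$ with $2\le|S|\le M$ and $\operatorname{vol}(S)\le u^{|S|-1}$.*

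Informally, two frozen vectors at distance $u^2$ are separated by tilting their trained partners away from each other. The margin gained is $u^2$ times the tilt. A feature can tilt only by about $u$ before it meets another frozen weight. A weight can tilt by a constant angle, because the other weights can move out of its way. Those movements create new conflicts, and the main work in Theorem 3.3 is to show that this cascade stops.

### 3.2 Main Result: Margins of a Random Configuration

From now on the columns of $X$ are independent and uniform on $\mathbb S^{d-1}$. "With high probability" means with probability tending to one as $K\to\infty$.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$. Let $K\to\infty$ with $d\ge48/\varepsilon^2$ and $\log d=o(\log K)$. Put $s_-=s^{1+\varepsilon}$ and $s_+=s^{1-\varepsilon}$. With high probability,*

$$
\begin{aligned}
f_{\rm tied}(s_-)&\le\rho_{\rm tied}\le f_{\rm tied}(s_+),\\
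f_{\rm FC}(s_-)&\le\rho_{\rm FC}\le f_{\rm FC}(s_+),\\
f_{\rm FC}(s_-)/c(s_-)&\le\gamma_{\rm FC}\le f_{\rm FC}(s_+)/c(s_+),\\
f_{\rm FF}(s_-)&\le\gamma_{\rm FF}\le f_{\rm FF}(s_+),\\
\tfrac12\sqrt{3+s_-^2}\,f_{\rm FF}(s_-)&\le\rho_{\rm FF}\le f_{\rm FF}(s_+).
\end{aligned}
$$

*The last two lower bounds are met by one classifier that has $w_k=x_k$ for all but at most $K^{1-\varepsilon/2}$ classes.*

The first line is known and is included for comparison. Letting $\varepsilon\to0$ gives the following limits.

**Corollary 3.5.** *Let $d\to\infty$ with $(\log K)/d\to R\in(0,\infty)$, and put $u=e^{-R}$. In probability,*

$$
\rho_{\rm FC}\to u^3-\sqrt{1-u^2}\big(1-\sqrt{1-u^4}\big),\qquad
\gamma_{\rm FC}\to1-\frac{\sqrt{1-u^2}}{c(u)},\qquad
\gamma_{\rm FF}\to1-\sqrt{1-u^2}.
$$

Since $c(u)<1$, training the classifier gives a strictly larger relative margin at every rate $R$. In the same regime, Lemma 2.1 gives $\rho^\star\le(1+\sqrt2)^2u^2+o(1)$, while Theorem 3.4 gives $\rho_{\rm FF}\ge\frac{\sqrt3}{4}u^2-o(1)$. Hence $\rho_{\rm FF}\ge\rho^\star/14$ with high probability. In contrast, $\rho_{\rm FC}\le(2u+o(1))\rho^\star$.

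Theorem 3.4 also covers fixed large $d$, where it gives the exponents $4,3,2$ up to $O(d^{-1/2})$. These exponents hold exactly in every dimension if the trained vectors may have norm at most one. This relaxation does not change $\rho_{\rm FC}$, since normalizing a feature can only increase a positive margin. Write $\bar\rho_{\rm FF}$ for the relaxed frozen-feature margin.

**Theorem 3.6.** *Fix $d\ge2$ and let $K\to\infty$. With high probability,*

$$
\rho_{\rm tied}=s^{4+o(1)},\qquad\rho_{\rm FC}=s^{3+o(1)},\qquad\bar\rho_{\rm FF}=s^{2+o(1)} .
$$

## 4 Implications for Choosing What to Train

The limits in the exponential regime compare as follows.

| Trained side | Margin as $u\to0$ | Margin at $u=0.1$ |
|---|---|---|
| Neither (tied) | $\sim u^4/2$ | $0.00005$ |
| Features only | $\sim u^3$ | $0.00095$ |
| Classifier only | between $\frac{\sqrt3}{4}u^2$ and $(\frac12+o(1))u^2$ | between $0.0043$ and $0.0051$ |
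| Both | $\Theta(u^2)$ | between $0.005$ and $0.025$ |

**Feature dimension.** To reach a small target margin with $K$ classes, the first three protocols need dimensions in the asymptotic ratio $4:3:2$. Training both sides gives no further saving at leading order.

**Class-mean classifiers.** Jiang et al. (2023) replace the classifier by the class means while the features are trained. If the features are frozen and random, this replacement roughly squares a small attainable margin. Adjusting a vanishing fraction of the weights restores it.

**Large margins.** The asymmetry fades when $\log d\ll\log K\ll d$. There Theorem 3.4 shows that both $1-\rho_{\rm FC}$ and $1-\rho_{\rm FF}$ are asymptotic to $\sqrt{2(\log K)/d}$. The tied deficit is larger by a factor $\sqrt2$.

## 5 Conclusion

The two sides of the last layer play different roles in producing a margin. Random features cost only a constant factor against a Softmax Code, while a random classifier changes the exponent. Three questions remain open. We determine the absolute margin $\rho_{\rm FF}$ only within a factor $2/\sqrt3$. We do not determine its exact exponent in fixed dimension with unit-norm weights. Finally, Theorem 3.4 does not cover $K$ polynomial in $d$.

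## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Bangachev, Bresler, Noman, Polyanskiy (2025). Global minimizers of sigmoid contrastive loss. arXiv:2509.18552.
- Bárány, Füredi (1988). On the shape of the convex hull of random points. *Probab. Theory Related Fields*.
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Bronshtein, Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.*
- Cai, Fan, Jiang (2013). Distributions of angles in random packing on spheres. *JMLR*.
- Campos, Jenssen, Michelen, Sahasrabudhe (2023). A new lower bound for sphere packing. arXiv:2312.10026.
- Chabauty (1953). Résultats sur l'empilement de calottes égales sur une périsphère de $\mathbb R^n$. *C. R. Acad. Sci. Paris*.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
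- Grechuk, Gorban, Tyukin (2021). General stochastic separation theorems with optimal bounds. arXiv:2010.05241.
- Hoffer, Hubara, Soudry (2018). Fix your classifier: the marginal value of training the last weight layer. *ICLR*.
- Jenssen, Joos, Perkins (2018). On kissing numbers and spherical codes in high dimensions. arXiv:1803.02702.
- Jiang, Zhou, Wang, Qu, Mixon, You, Zhu (2023). Generalized neural collapse for a large number of classes. arXiv:2310.05351.
- Ostrowski (1937). Sur la détermination des bornes inférieures pour une classe des déterminants. *Bull. Sci. Math.*
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Shannon (1959). Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*
- Sharir, Welzl (1992). A combinatorial bound for linear programming and related problems. *STACS*.
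- Wyner (1965). Capabilities of bounded discrepancy decoding. *Bell Syst. Tech. J.*
- Zhai et al. (2022). LiT: zero-shot transfer with locked-image text tuning. *CVPR*.

# Appendix

## A Organization and Basic Facts

This section collects standard tools, and Appendix B proves the results in order. Put $n=d-1$. Caps are described by their angular radius. For $0<\theta\le\pi/2$, the normalized measure $\mu(\theta)$ of a cap satisfies

$$
\frac{\sin^n\theta}{\pi d}\le\mu(\theta)\le\sin^n\theta. \tag{1}
$$

**Theorem A.1 (Net theorem; Blumer et al., 1989).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, a uniform sample of size at least $\frac Cp\big(d\log\frac2p+\log\frac2\delta\big)$ meets every cap of measure at least $p$.*

This is the general theorem specialized to caps, which have VC dimension $d+1$. The next lemma is a variant of the determinant bounds of Ostrowski (1937).

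**Lemma A.2.** *Let $B$ be a nonnegative square matrix with zero diagonal and row sums $\beta_j<1$. Then $\det(I-B)\ge\prod_j\sqrt{1-\beta_j^2}$.*

*Proof.* The $1\times1$ case is trivial. Otherwise, row $j$ of $I-B$ is a convex combination of the vectors $e_j-\beta_je_i$ with $i\ne j$. By multilinearity we may assume that it equals $e_j-\beta_je_{\pi(j)}$, where the map $\pi$ has no fixed point. The determinant is then the product of $1-\prod_{j\in C}\beta_j$ over the cycles $C$ of $\pi$. The cycles are disjoint, and each contains two distinct indices $i,j$. Its factor is at least $1-\beta_i\beta_j\ge\sqrt{(1-\beta_i^2)(1-\beta_j^2)}$. ∎

## B Theoretical Proofs

### B.1 Proof of Lemma 2.1

Let $\sin\theta=s$. The caps of radius $\theta$ around a maximal $\theta$-separated set cover the sphere, so by (1) the set has at least $K$ points. Taking $K$ of them as both $W$ and $H$ gives the lower bound.

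The bound $\rho^\star\le1$ for $K\ge d+2$ is proved by Jiang et al. (2023). The other upper bound uses the device of Dudley (1974) and Bronshtein and Ivanov (1975). At an optimum, the points $m_k=(w_k+h_k)/2$ lie in the unit ball and satisfy

$$
\|m_k-m_j\|^2\ge\langle w_k-w_j,h_k-h_j\rangle\ge2\rho^\star .
$$

Comparing volumes gives $K^{1/d}\le1+\sqrt{2/\rho^\star}$. ∎

### B.2 Proof of Theorem 3.2

Fix $k$ and put $t=\sqrt{1-u^2}$. For $J\subseteq[K]\setminus\{k\}$ with $|J|\le M$, consider

$$
v(J)=\max\{\langle x_k,h\rangle:\ \|h\|\le1,\ \langle x_j,h\rangle\le t\text{ for }j\in J\}.
$$

The point $h=0$ is strictly feasible, so a maximizer $h_J$ satisfies the KKT equation

$$
x_k=a\,h_J+\sum_{j\in J'}b_jx_j. \tag{2}
$$

Here $a\ge0$ and $J'\subseteq J$, and for $j\in J'$ we have $b_j>0$ and $\langle x_j,h_J\rangle=t$.

The vectors indexed by $J\cup\{k\}$ are linearly independent. Hence $a>0$ and $\|h_J\|=1$. Pairing (2) with any feasible vector shows that $h_J$ is the unique maximizer and that $v(J')=v(J)$. Pairing it with $h_J$ shows that $a\le1$.

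Each $x_j$ with $j\in J'$ is at distance $u$ from the line through $h_J$. By (2) and Hadamard's inequality,

$$
\operatorname{vol}(J'\cup\{k\})\le a\,u^{|J'|}.
$$

The second condition of Definition 3.1 excludes $|J'|=M$. The first then gives $a>u$.

We now use a basis exchange, as for LP-type problems (Sharir and Welzl, 1992). Choose $J$ to minimize $v(J)$ among sets with $|J|<M$. If $h_J$ violated the constraint for some $i\ne k$, uniqueness would give $v(J\cup\{i\})<v(J)$. The set $(J\cup\{i\})'$ has this smaller value and fewer than $M$ elements, a contradiction. So $h_k:=h_J$ satisfies all the constraints.

Let $\alpha$ be the angle between $x_k$ and $h_k$. Taking the components of (2) along and orthogonal to $h_k$ gives

$$
\cos\alpha=a+t\sum_jb_j>0,\qquad \sin\alpha\le u\sum_jb_j .
$$

Therefore $\sin(\arcsin u-\alpha)=u\cos\alpha-t\sin\alpha\ge ua>u^2$. It follows that $\alpha\le\arcsin u-\arcsin u^2$. ∎

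### B.3 A Volume Inequality

Fix $t\in(0,1)$ and put $\sigma=\sqrt{1-t^2}$. An *equilibrium at level $t$* consists of unit vectors $w_k$ with $\psi_k:=\langle w_k,x_k\rangle>0$, and numbers $a_k,b_{kj}\ge0$ with $b_{kk}=0$, that satisfy the following conditions.

- **(E1)** $\langle w_k,x_j\rangle\le t\psi_j$ for $j\ne k$. We call the arc $k\to j$ *tight* if equality holds.
- **(E2)** $x_k=a_kw_k+\sum_jb_{kj}x_j$, and $b_{kj}>0$ only on tight arcs. We call arcs with $b_{kj}>0$ *loaded*.
- **(E3)** $\beta_k:=\sum_jb_{kj}\psi_j/\psi_k\le t$.
- **(E4)** From each $k$, at most $M$ indices (including $k$) are reachable along loaded arcs.

Pairing (E2) with $w_k$ gives

$$
a_k=\psi_k(1-t\beta_k)>0. \tag{3}
$$

Let $g(\beta)=(1-t\beta)/\sqrt{1-\beta^2}$. Since $g'(\beta)=(\beta-t)(1-\beta^2)^{-3/2}$, this function decreases on $[0,t]$ from $g(0)=1$ to $g(t)=\sigma$.

The next lemma says that each additional class in a cascade costs a factor $\sigma$ in volume.

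**Lemma B.1.** *In an equilibrium, let $S$ be a set that no loaded arc leaves. Suppose every element of $S$ is reachable from $r\in S$ along tight arcs within $S$. Then*

$$
\operatorname{vol}(S)\le\psi_r\,g(\beta_r)\,\sigma^{|S|-1}\le\sigma^{|S|-1}.
$$

*Proof.* Let $k\to j$ be tight. Pair the equation (E2) for $x_j$ with $w_k$. Since $\langle w_k,x_i\rangle\le\psi_i$ for every $i$, including $i=k$, we obtain

$$
a_j\langle w_j,w_k\rangle\ge(t-\beta_j)\psi_j\ge0 .
$$

Together with (3), this gives

$$
a_j^2\big(1-\langle w_j,w_k\rangle^2\big)\le\psi_j^2\big[(1-t\beta_j)^2-(t-\beta_j)^2\big]=\psi_j^2\,\sigma^2(1-\beta_j^2). \tag{4}
$$

Order $S$ starting with $r$, so that each later $j$ receives a tight arc from an earlier index $k$. The distance from $w_j$ to the span of the earlier weights is at most $\sqrt{1-\langle w_j,w_k\rangle^2}$. By (4) and $\psi_j\le1$,

$$
\Big(\prod_{j\in S}a_j\Big)\det(W_S^\top W_S)^{1/2}\le a_r\,\sigma^{|S|-1}\prod_{j\in S\setminus\{r\}}\sqrt{1-\beta_j^2}. \tag{5}
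$$

Let $B=(b_{ji})_{j,i\in S}$. No loaded arc leaves $S$, so (E2) reads $(I-B)X_S^\top=\operatorname{diag}(a_j)W_S^\top$. The left side of (5) therefore equals $|\det(I-B)|\operatorname{vol}(S)$.

The matrix $B$ is similar to $(b_{ji}\psi_i/\psi_j)$, whose row sums are $\beta_j$. Lemma A.2 gives $\det(I-B)\ge\prod_{j\in S}\sqrt{1-\beta_j^2}$. Dividing (5) by this and using (3) for $a_r$ proves the claim. ∎

### B.4 Proof of Theorem 3.3

Put $t_0=\sqrt{1-u^2}$. We construct an equilibrium at level $t_0$ by a continuity argument. The key is that (E3) and (E4) automatically hold in a stronger form.

**Lemma B.2.** *If $X$ is $(u,M)$-spread, every equilibrium at a level $t\in[t_0,1)$ has these properties.*

1. *From each index, at most $M$ indices are reachable along tight arcs.*
2. *$\beta_k<t$ for every $k$.*
3. *$\psi_k^2\ge1-t^2/4$ for every $k$.*

*Proof.* Note that $\sigma\le u$. Fix $r$, and start with the set $S$ of indices reachable from $r$ along loaded arcs. By (E4), $|S|\le M$.

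If a tight arc leads from $S$ to some $j\notin S$, add to $S$ all indices reachable from $j$ along loaded arcs. The enlarged set has at most $2M$ elements and satisfies the hypotheses of Lemma B.1. Hence $\operatorname{vol}(S)\le u^{|S|-1}$, and Definition 3.1 forces $|S|\le M$. Repeating this step proves part 1.

The final set has $\operatorname{vol}(S)>u^{|S|}\ge\sigma^{|S|}$. Lemma B.1 therefore gives

$$
\sigma<\psi_r\,g(\beta_r)\qquad\text{for every }r. \tag{6}
$$

Since $g(t)=\sigma$ and $\psi_r\le1$, part 2 follows.

For part 3, choose $r$ minimizing $\psi_r$ and write $\psi=\psi_r$. Projecting (E2) onto $w_r^\perp$ gives

$$
\sqrt{1-\psi^2}\le\sum_jb_{rj}\sqrt{1-t^2\psi_j^2}\le\beta_r\sqrt{1-t^2\psi^2}.
$$

Thus $\beta:=\sqrt{(1-\psi^2)/(1-t^2\psi^2)}$ is at most $\beta_r$, and $\psi^2=(1-\beta^2)/(1-t^2\beta^2)$. By (6) and the monotonicity of $g$,

$$
1-t^2<\psi^2g(\beta)^2=\frac{1-t\beta}{1+t\beta}.
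$$

Hence $\beta<t/(2-t^2)$, and

$$
\psi^2\ge\frac{(2-t^2)^2-t^2}{(2-t^2)^2-t^4}=1-\frac{t^2}{4}.\qquad∎
$$

Let $T$ be the set of levels in $[t_0,1)$ that admit an equilibrium.

**The set $T$ has a minimum.** The columns of $X$ are distinct. So for $t$ near $1$, the choice $W=X$, $a_k=1$, $b_{kj}=0$ is an equilibrium.

Take equilibria at levels tending to $\inf T$. They have $\psi_k\ge\sqrt3/2$ by Lemma B.2, so (E3) and (3) bound all coefficients. Pass to a convergent subsequence. Every arc loaded in the limit is eventually loaded along the subsequence, so (E1)–(E4) hold in the limit.

**The minimum is $t_0$.** Suppose that $t=\min T>t_0$, and fix an equilibrium at level $t$. By (E2) and (3),

$$
\|w\|\le1,\quad\langle w,x_j\rangle\le t\psi_j\ \ (j\ne k)\quad\Longrightarrow\quad\langle w,x_k\rangle\le\psi_k, \tag{7}
$$

with equality only for $w=w_k$.

Let $N_k=\{j:k\to j\text{ is tight}\}$. By Lemma B.2, the vectors indexed by $N_k\cup\{k\}$ number at most $M$, so they are independent. Choose $z_k$ with $\langle z_k,x_k\rangle=\psi_k$ and $\langle z_k,x_j\rangle=0$ for $j\in N_k$. Let $C=\max\{1,\max_k\|z_k\|\}$. For small $\eta>0$, put

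$$
t'=\frac t{1+\eta}>t_0,\qquad\lambda=\frac{1+\eta}{1+C\eta}\le1,\qquad v_k=\frac{w_k+\eta z_k}{1+C\eta}.
$$

Then $\|v_k\|\le1$ and $\langle v_k,x_k\rangle=\lambda\psi_k$. Also $\langle v_k,x_j\rangle\le t'\lambda\psi_j$ for all $j\ne k$. For $j\notin N_k$, this uses that $\eta$ is small.

For $y\in(0,\infty)^K$, define

$$
\Phi_k(y)=\max\{\langle w,x_k\rangle:\ \|w\|\le1,\ \langle w,x_j\rangle\le t'y_j\text{ for }j\ne k\}.
$$

The map $\Phi$ is coordinatewise monotone. Write $\psi$ for the vector $(\psi_k)$. The vectors $v_k$ show that $\Phi(\lambda\psi)\ge\lambda\psi$, and (7) shows that $\Phi(\psi)\le\psi$. By the Knaster–Tarski theorem, $\Phi$ has a fixed point $\psi'$ with $\lambda\psi\le\psi'\le\psi$.

Let $w'_k$ attain $\Phi_k(\psi')$. As $\eta\to0$ we have $\psi'\to\psi$, so the equality case of (7) gives $w'_k\to w_k$. For small $\eta$, the linear constraints active at $w'_k$ therefore belong to $N_k$. The origin is strictly feasible, so the KKT conditions give

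$$
x_k=a'_kw'_k+\sum_{j\in N_k}b'_{kj}x_j,
$$

with nonnegative multipliers that vanish on inactive constraints.

The vectors $w_k$ and $\{x_j\}_{j\in N_k}$ are independent, because by (E2) they span the same space as $x_k$ and $\{x_j\}_{j\in N_k}$. Hence $a'_k\to a_k$ and $b'_{kj}\to b_{kj}$. For small $\eta$ we conclude:

- $a'_k>0$, so $\|w'_k\|=1$, and (E1) and (E2) hold at level $t'$;
- $\beta'_k<t'$ by part 2 of Lemma B.2, which gives (E3);
- every new loaded arc is an old tight arc, so part 1 gives (E4).

Thus $t'\in T$, contradicting the minimality of $t$.

**Conclusion.** Take an equilibrium at level $t_0$. Condition (E1) and part 3 of Lemma B.2 are the two inequalities of the theorem. If no loaded arc leaves $k$, then $w_k=x_k$ by (E2). Otherwise, Lemma B.1 applies to the set reachable from $k$ along loaded arcs, which has between $2$ and $M$ elements. ∎

### B.5 Proof of Theorem 3.4

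**Lower bounds.** Let $u=s_-$ and $M=\lceil2/\varepsilon\rceil\le3/\varepsilon$, so that $2M/d\le\varepsilon/8$. Fix a set $S$ of size $q\le2M$. By Gram–Schmidt, $\operatorname{vol}(S)=\prod_{i=1}^{q-1}D_i$, where the $D_i^2$ are independent with laws $\mathrm{Beta}(\frac{d-i}2,\frac i2)$. Hence

$$
\mathbb E\operatorname{vol}(S)^{-(d-q)}=\prod_{i=1}^{q-1}\frac{\Gamma(\frac{q-i}2)\,\Gamma(\frac d2)}{\Gamma(\frac q2)\,\Gamma(\frac{d-i}2)}\le C_M\,d^{M^2}=K^{o(1)}.
$$

Also $u^{d-q}\le K^{-(1+\varepsilon)(1-\varepsilon/8)}\le K^{-1-3\varepsilon/4}$. Markov's inequality gives

$$
\mathbb P\big(\operatorname{vol}(S)\le u^m\big)\le K^{-m(1+3\varepsilon/4)+o(1)},\qquad m\in\{q-1,q\}. \tag{8}
$$

Sum over the at most $K^q$ sets of size $q$. For $m=q$ the sum is at most $K^{-3\varepsilon/4+o(1)}$. For $m=q-1\ge M$ it is at most $K^{-1/2+o(1)}$. So $X$ is $(u,M)$-spread with high probability.

The volume condition for pairs gives the lower bound on $\rho_{\rm tied}$. Theorems 3.2 and 3.3 give the other four.

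By (8), a given index lies in a set with $2\le|S|\le M$ and $\operatorname{vol}(S)\le u^{|S|-1}$ with probability at most $K^{-3\varepsilon/4+o(1)}$. By Markov's inequality, at most $K^{1-\varepsilon/2}$ indices do so with high probability.

**Upper bounds.** These follow from a deterministic observation.

**Lemma B.3.** *Let $0<\phi\le\theta<\pi/2$. Suppose every cap of radius $\theta$ contains two columns of $X$, and some two columns form an angle at most $\phi$. Then*

$$
\rho_{\rm tied}\le1-\cos\phi,\qquad\rho_{\rm FC}\le\cos(\theta-\phi)-\cos\theta,\qquad\gamma_{\rm FC}\le1-\frac{\cos\theta}{\cos(\theta-\phi)},
$$

*and each of $\rho_{\rm FF},\bar\rho_{\rm FF},\gamma_{\rm FF}$ is at most $1-\cos\theta$.*

*Proof.* The first bound is immediate. Let $x_k$ belong to the close pair, and let $\alpha$ be its angle with $h_k$.

If $\alpha\ge\theta-\phi$, the cap around $h_k$ supplies a wrong logit of at least $\cos\theta$, which gives both bounds. If $\alpha\le\theta-\phi$, the other member of the pair supplies a wrong logit of at least $\cos(\alpha+\phi)$. Both $\cos\alpha-\cos(\alpha+\phi)$ and $1-\cos(\alpha+\phi)/\cos\alpha$ increase on $[0,\theta-\phi]$, which gives the same bounds.

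For frozen features, let $w_k\ne0$ be a longest weight. Choose $j\ne k$ with $x_j$ in the cap around its direction. Then

$$
\langle w_k,x_j\rangle\ge\|w_k\|\cos\theta\ge\langle w_j,x_j\rangle\cos\theta,
$$

which gives the last three bounds. ∎

Take $\sin\theta=s_+$ and $\sin\phi=s_+^2$. By (1), $\mu(\theta)\ge K^{\varepsilon-1-o(1)}$. Theorem A.1, applied to each half of the sample with $\delta=1/K$, gives the first hypothesis of the lemma.

The number of pairs at angle at most $\phi$ is a sum of pairwise independent indicators. By (1), its mean is at least $K^{2\varepsilon-o(1)}$. Chebyshev's inequality gives the second hypothesis. ∎

### B.6 Proof of Theorem 3.6

Here $C$ and $c_0$ denote positive constants depending only on $d$. Put $L=\lceil\log^2K\rceil$. With high probability, the following hold.

- **(a)** Every cap of radius $Ls$ contains two columns, by Theorem A.1.
- **(b)** The smallest angle between columns lies in $[s^2/L,\,Ls^2]$, by Markov's and Chebyshev's inequalities.
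- **(c)** Every cap of radius $2s$ contains at most $L$ columns. Indeed, a fixed cap of radius $3s$ contains $L$ columns with probability at most $C^L/L!$, and there is an $s$-net of size at most $CK$.

Fact (b) gives the claim for $\rho_{\rm tied}$. Lemma B.3 gives $\rho_{\rm FC}\le L^2s^3$ and $\bar\rho_{\rm FF}\le L^2s^2$. It remains to prove two lower bounds.

**Frozen classifier.** Let $\eta=s^3/L^2$, and let $x_j$ be the nearest neighbor of $x_k$, at angle $\phi$. If $\phi\ge\sqrt\eta$, then $h_k=x_k$ has margin at least $\eta/3$.

Otherwise, move $h_k$ from $x_k$ directly away from $x_j$ by the angle $\eta/\phi\le s/L$. If the cap of radius $\eta/\phi+\phi\le2\eta/\phi$ around $h_k$ contains no third column, the margin of class $k$ is

$$
\cos(\eta/\phi)-\cos(\eta/\phi+\phi)\ge\eta/2 .
$$

The expected number of triples with $\phi\in[s^2/L,\sqrt\eta]$ and a third column in this cap is at most

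$$
CK^3\int_{s^2/L}^{\sqrt\eta}(\eta/\phi)^n\phi^{n-1}\,d\phi\le CL^{1-2n}\to0 .
$$

So $\rho_{\rm FC}\ge s^3/(3L^2)$ with high probability.

**Frozen features.** We split the classes into few colors, solve the problem for each color, and average the solutions.

Let $\phi_k$ be the minimum of $s$ and the nearest-neighbor angle of $x_k$. For $\phi\in\{s,s/2,s/4,\dots\}$, group the classes with $\phi/2<\phi_k\le\phi$. By (b), at most $CL$ groups are nonempty. Give the group at scale $\phi$ the radius $r=s^2/(L\phi)\in[s/L,1]$.

We claim that, with high probability, every cap of radius $2r$ contains at most $2L^2$ members of this group. For $\phi=s$ this follows from (c). For $\phi<s$, fix a cap of radius $3r$. Consider pairs $(k,j)$ with $x_k$ in the cap and $x_j$ within angle $\phi$ of $x_k$. The probability that there are $L$ disjoint such pairs is at most

$$
\big(CK^2(r\phi)^n\big)^L/L!\le C^L/L! .
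$$

A union bound excludes this event for all scales and all centers in an $r$-net of size at most $CKL^n$. A maximal family of disjoint pairs thus uses fewer than $2L$ points. Every group member in the cap is within angle $s$ of one of these points, so (c) proves the claim.

Greedy coloring now splits the classes into at most $CL^3$ colors. The classes of one color have a common radius $r$, and their closed caps of radius $r$ are disjoint.

Fix a color, and let $\Gamma$ be the sphere with the interiors of these caps removed. For $k$ of this color, put $w_k=(\cos r)x_k$. This is the center of the rim of its cap, and it maximizes $\langle\cdot,x_k\rangle$ over $\operatorname{conv}\Gamma$. For every other $j$, let $w_j$ be any maximizer of $\langle\cdot,x_j\rangle$ over $\operatorname{conv}\Gamma$. Then $\langle w_j-w_k,x_j\rangle\ge0$ for all $j,k$.

Now let $k$ have this color, and let $x_j$ with $j\ne k$ be at angle $\alpha$ from $x_k$. If $\alpha\le\pi/2$, comparing $w_j$ with a point on the rim around $x_k$ gives

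$$
\langle w_j-w_k,x_j\rangle\ge\cos(\alpha-r)-\cos r\cos\alpha=\sin r\sin\alpha\ge c_0\,r\phi=c_0s^2/L .
$$

If $\alpha>\pi/2$, the same quantity is at least $\langle w_j,x_j\rangle\ge\cos r>1/2$.

The average of these classifiers over all colors has columns of norm at most one and margin at least $s^2/(CL^4)$. ∎
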